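\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{A Delta-Matroid Dichotomy for Congestion Games\\ with Heterogeneous Impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
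\maketitle

\begin{abstract}
We consider nonatomic congestion games in which players choose sets of resources, and the interaction cost of a resource is any continuous monotone functional of the population using it. Such games generally have no potential. Dupont, Petit and S\'eguret proved uniqueness of the equilibrium when each player takes a single resource and costs depend on finitely many aggregates. We determine the strategy sets for which uniqueness, and efficient computation, survive. When all players share one family of strategies, the equilibrium is unique in every such game satisfying a no-tie condition if and only if an explicit reduction of the family is a delta-matroid. The same condition characterizes uniqueness of loads under player-specific costs, which extends Milchtaich's theorem from two-terminal networks to all set systems. When players use arbitrarily placed copies of a fixed family, we obtain a complexity dichotomy for games with finitely many types and linear costs. If the family is a delta-matroid, an exact equilibrium can be found in polynomial time, by means of the recent algorithm for maximum-norm contractions. For every other family the problem is PPAD-complete, even at constant accuracy and with two classes of players whose impacts agree up to any fixed factor $1+\eta$. The results hold for signed costs, and for positive costs once non-minimal strategies are discarded.
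\end{abstract}

\section{Introduction}

\subsection{General introduction}

In the classical theory of Wardrop equilibria \cite{Wardrop}, all players load a resource in the same way. The convex potential of Beckmann, McGuire and Winsten \cite{BMW} then yields both uniqueness of the equilibrium costs and an algorithm, whatever the strategies are. In applications, however, players have different impacts, and the difference varies from one resource to the next. This happens with cars and trucks, with autonomous and human-driven vehicles \cite{LCP}, and with short and long jobs in a queue.

Dupont, Petit and S\'eguret \cite{DPS} recently studied this situation for a continuum of players, each of whom selects one resource. They show that the potential is generally lost. They nevertheless prove that the equilibrium is unique when each interaction cost is monotone in finitely many aggregates of the users of the resource. They also ask for algorithms with guarantees when the noise in their logit regularization is small.

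Their theorem suggests that some property of the strategy sets can take over the role of the potential. The purpose of this paper is to identify that property. It is Bouchet's symmetric exchange axiom \cite{Bouchet}, which defines delta-matroids. This axiom is weaker than substitutability: resources are allowed to be complements.

Structural conditions for uniqueness have been studied mainly for a different kind of heterogeneity, in which players have equal impacts but their own cost functions. Milchtaich \cite{Milchtaich} showed that an undirected two-terminal network always has unique equilibrium loads exactly when it is a series of nearly parallel networks. Richman and Shimkin \cite{RS} obtained the atomic splittable counterpart, and Meunier and Pradeau \cite{MP} treated rings with several origin--destination pairs. Beyond networks, Harks and Timmermans \cite{HT} showed that matroids are necessary for uniqueness in atomic splittable games if the strategy sets of different players may be interwoven arbitrarily, and Harks \cite{Harks} proved that polymatroids are sufficient. Matroids have a similar role in \cite{ARV,FGHPZ}, and in \cite{Takazawa} for atomic games with set-function costs. These results do not classify the set systems that give uniqueness when shared by all players.

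As for complexity, Klimm and Warode \cite{KW} proved that multiclass Wardrop equilibria with class-specific affine costs are PPAD-hard to compute on networks. Our hardness result concerns interaction costs common to all players, and it applies to each non-delta-matroid separately. Our algorithms rest on the polynomial-time method for maximum-norm contractions due to OpenAI \cite{OpenAI}, as presented in \cite{Fearnley,LXF}. What we contribute on that side is the reduction to it.

Some of our tools are borrowed as well. The maximum principle of Section~\ref{sec:unique} develops the uniqueness argument of \cite{DPS}. Describing preferences by edge directions follows Baldwin and Klemperer \cite{BK}. Sign reversal as a source of multiplicity is familiar from $P$-matrices \cite{GN} and from reaction networks \cite{SF}.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Structure Theorem for Uniqueness:} For a family of strategies shared by all players, and under a no-tie condition, uniqueness for all continuous monotone interaction costs holds exactly when the reduction of the family is a delta-matroid (Theorem~\ref{thm:unique}). Otherwise it already fails for linear costs and two aggregates. The theorem also settles Milchtaich's model on every set system, including the paths of any directed two-terminal network.

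\item \textbf{Computation without a Potential:} Given this structure, the equilibrium costs can be approximated with polynomially many evaluations of the cost map, with a polylogarithmic dependence on the accuracy and on a Lipschitz constant (Theorem~\ref{thm:algo}). For the logit model of \cite{DPS} with bounded Lipschitz costs, the dependence on the noise level is polylogarithmic too.

\item \textbf{A Complexity Dichotomy:} For finite linear games built from copies of one family, equilibria are computable in polynomial time if the family is a delta-matroid, and PPAD-complete otherwise (Theorem~\ref{thm:dichotomy}). Hardness appears at any fixed positive level of heterogeneity, although at level zero the problem is a convex quadratic program.
\end{itemize}

\paragraph{Structure of the paper.}
The remainder of this section sets up the game. Section~\ref{sec:results} contains the assumptions and the three theorems, and Section~\ref{sec:analysis} contains their proofs. Section~\ref{sec:examples} applies them to examples.

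\subsection{A congestion game with sets of resources}

Let $I=\{1,\dots,N\}$ be the set of resources and let $(X,\mu)$ be a finite measure space of players. Player $x$ has a nonempty family $\cS_x\subseteq 2^I$ of strategies and a vector $c(x)\in\R^I$ of idiosyncratic costs, both measurable in $x$. We write $\chi_S$ for the indicator vector of a set $S$, and $\conv\cS$ for the convex hull of $\{\chi_S:S\in\cS\}$. A \emph{profile} is a measurable map $a:X\to[0,1]^I$ with $a(x)\in\conv\cS_x$, defined up to null sets. Under $a$, strategy $S$ costs player $x$ the amount
\[
\sum_{i\in S}\bigl(c_i(x)+h_i(a_i)\bigr),
\]
where $h_i$ is the interaction cost of resource $i$. We put $h(a)=(h_i(a_i))_{i\in I}$. The game of \cite{DPS} is the case $\cS_x=\{\{1\},\dots,\{N\}\}$.

We treat two regimes in parallel, each with its open cone $W$ of cost vectors.
\begin{itemize}
\item In the \emph{signed regime}, $W=\R^I$. A resource may bring a net benefit, and the families are arbitrary.
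\item In the \emph{positive regime}, $W=(0,\infty)^I$, $c(x)\in W$ and $h\ge0$. Non-minimal strategies are then never used. We discard them, so that every family is a \emph{clutter}: none of its members contains another.
\end{itemize}
Every statement below holds in either regime, unless one is specified.

\subsection{Notions of equilibrium}

\begin{definition}[Equilibrium]
A profile $a$ is an equilibrium if, for almost every $x$, the point $a(x)$ minimizes $y\mapsto (c(x)+h(a))\cdot y$ over $\conv\cS_x$.
\end{definition}

A game is \emph{two-class linear} if $X$ is partitioned into classes $X_1,X_2$ and
\begin{equation}\label{eq:twoclass}
h_i(a_i)=\lambda_i^1\int_{X_1}a_i\,d\mu+\lambda_i^2\int_{X_2}a_i\,d\mu,
\qquad \lambda_i^1,\lambda_i^2\ge0.
\end{equation}
It has \emph{heterogeneity at most $\eta$} if $\lambda_i^1\le(1+\eta)\lambda_i^2$ and $\lambda_i^2\le(1+\eta)\lambda_i^1$ for all $i$.

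A game is \emph{finite linear} if $X$ is a finite set of types, each standing for a continuum of identical players, and $h_i(a_i)=\sum_{x}\psi_i(x)a_i(x)\mu(x)$ with $\psi\ge0$. All data are rational, and ties are allowed. An \emph{$\varepsilon$-equilibrium} of such a game distributes each type over strategies that cost it at most $\varepsilon$ more than its best one.

Finally, in a game with \emph{player-specific costs} \cite{Milchtaich}, player $x$ pays $c_i(x,f_i)$ for resource $i$, where $f_i=\int_Xa_i\,d\mu$ is the load. The functions $c_i(x,\cdot)$ are continuous and strictly increasing, and they are nonnegative in the positive regime. Equilibria are defined in the same way.

\subsection{Notations}

A \emph{minimizer} of $w\in\R^I$ in $\cS$ is a set $S\in\cS$ for which $w\cdot\chi_S$ is least. A \emph{direction} of $\cS$ is a vector $\chi_A-\chi_B$ such that $A\ne B$ are the only minimizers of some $w\in W$. A \emph{triangle} consists of three strategies that are the only minimizers of some $w\in W$. Since $W$ is open, every edge of the optimal face of a vector $w\in W$ gives a direction. A vector \emph{meets} a set of resources if its support does. The \emph{trace} of $S$ on $Y$ is $S\cap Y$. The word \emph{generic} means outside a suitable finite union of hyperplanes.

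\section{Standing assumptions and main results}\label{sec:results}

\begin{assumption}[Monotone interaction]\label{ass:mono}
Each $h_i$ is a real-valued functional on the measurable maps $X\to[0,1]$. It is continuous for $L^1$ convergence, and $h_i(f)\le h_i(g)$ whenever $f\le g$ almost everywhere.
\end{assumption}

\begin{assumption}[No ties]\label{ass:tie}
For every $T\in\overline W$ and almost every $x$, the vector $c(x)+T$ has a single minimizer in $\cS_x$.
\end{assumption}

We denote by $\alpha(T)$ the profile formed by these minimizers, and we set $H(T)=h(\alpha(T))$. The equilibria are the profiles $\alpha(T)$ with $T=H(T)$. In particular they are pure.

\begin{definition}[Delta-matroid]
A nonempty family $\cS$ is a delta-matroid if, for all $A,B\in\cS$ and $i\in A\triangle B$, there is $j\in A\triangle B$, possibly equal to $i$, such that $A\triangle\{i,j\}\in\cS$.
\end{definition}

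\begin{definition}[Reduction]
Ignore the resources that belong to all members of $\cS$ or to none. Two other resources are \emph{twins} if every strategy contains both or neither, or if every strategy contains exactly one of them. The equivalence classes of this relation are the \emph{blocks}. A block is \emph{plain} if every strategy contains all of it or none of it.

Keep one representative of each block, and let $\cS'$ be the family of traces on the representatives. In the signed regime, the \emph{reduction} of $\cS$ is $\cS'$. In the positive regime, it consists of the sets $S\cup Q$, where $S\in\cS'$ and $Q$ is any set of representatives of plain blocks.
\end{definition}

Our first theorem describes the families that guarantee uniqueness.

\begin{theorem}\label{thm:unique}
Consider the games in which $\cS_x=\cS$ for all $x$. The following statements are equivalent.
\begin{enumerate}
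\item Every such game satisfying Assumptions \ref{ass:mono} and \ref{ass:tie} has a unique equilibrium.
\item Every such game that is two-class linear and satisfies Assumption \ref{ass:tie} has a unique equilibrium.
\item In every such game with player-specific costs, all equilibria have the same loads.
\item The reduction of $\cS$ is a delta-matroid.
\end{enumerate}
\end{theorem}

The positive results use only the following property.

\begin{assumption}[Short directions]\label{ass:short}
There are nonzero vectors $s^1,\dots,s^n\in\{0,\pm1\}^I$ with disjoint supports such that all directions of all the families $\cS_x$ belong to
\[
\cV=\{\pm s^b\}\cup\{\pm s^b\pm s^{b'}:b\ne b'\}.
\]
\end{assumption}

By Lemma~\ref{lem:delta}, this holds with the unit vectors when every $\cS_x$ is a delta-matroid. It holds with one vector per block when the players share a family whose reduction is a delta-matroid.

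\begin{theorem}\label{thm:algo}
Suppose that Assumption \ref{ass:short} holds and that the vectors $s^b$ are given.
\begin{enumerate}
\item Under Assumptions \ref{ass:mono} and \ref{ass:tie}, there is a unique equilibrium $a^*$. Suppose further that integers $R,L\ge2$ are given such that $\norm{H}\le R$ and $H$ is $L$-Lipschitz on $\overline W$ in the maximum norm, and that an oracle evaluates $H$ to any requested precision. Then, for $\varepsilon\in(0,1)$, the vector $h(a^*)$ can be computed within $\varepsilon$ in oracle time polynomial in $N$ and $\log(RL/\varepsilon)$.
\item For a finite linear game, with each family given by a list or by an oracle returning a minimizer of any rational $w\in W$, an exact equilibrium can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:logit}
Consider the single-resource model of \cite{DPS} with Gumbel noise of level $\sigma\in(0,1]$. Suppose that the $h_i$ satisfy Assumption \ref{ass:mono}, are bounded in absolute value by $R$, and are $L_0$-Lipschitz for the supremum norm, where $R,L_0\ge2$. Then the equilibrium interaction costs can be computed within $\varepsilon$ using a number of evaluations of $H$, and of other operations, that is polynomial in $N$ and $\log\bigl(RL_0/(\sigma\varepsilon)\bigr)$.
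\end{corollary}

\begin{remark}
Interaction costs may be infinite in \cite{DPS}, but they are finite at equilibrium. Truncating them above their equilibrium values preserves both monotonicity and the equilibrium.
\end{remark}

A \emph{copy} of a family $\cS\subseteq2^E$ is its image under an injection $E\to I$.

\begin{theorem}\label{thm:dichotomy}
Fix a family $\cS$, and consider the games, on any number of resources, in which every $\cS_x$ is a copy of $\cS$.
\begin{enumerate}
\item If $\cS$ is a delta-matroid, the equilibrium is unique under Assumptions \ref{ass:mono} and \ref{ass:tie}, and an exact equilibrium of a finite linear game can be computed in polynomial time.
\item If $\cS$ is not a delta-matroid, some two-class linear game satisfying Assumption \ref{ass:tie} has several equilibria. Moreover, for every rational $\eta>0$ there is $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium of a finite two-class linear game of heterogeneity at most $\eta$ is PPAD-complete. This remains true when all numerical data lie in a finite set depending only on $\cS$ and $\eta$, and each resource is available to a bounded number of types.
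\end{enumerate}
In the positive regime, the first case occurs exactly when $\cS$ is the set of bases of a matroid.
\end{theorem}

\section{Mathematical analysis}\label{sec:analysis}

Section~\ref{sec:geometry} collects the polyhedral facts we need. Sections~\ref{sec:unique} and \ref{sec:compute} derive uniqueness and the algorithms from Assumption~\ref{ass:short}. Section~\ref{sec:obstruction} isolates a configuration of directions that causes multiplicity. Section~\ref{sec:structure}, the main step towards Theorem~\ref{thm:unique}, finds this configuration in every family whose reduction is not a delta-matroid. Section~\ref{sec:hard} deals with hardness.

\subsection{First properties of directions}\label{sec:geometry}

Each strategy $S$ is the unique minimizer of some $q_S\in W$. In the signed regime, take $q_S=\mathbf 1-2\chi_S$. In the positive regime, take $q_S$ small on $S$ and equal to $1$ elsewhere, and use the clutter property.

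\begin{lemma}[Walks]\label{lem:walk}
Let $S$ and $S'$ be minimizers of $w\in\overline W$ and $w'\in\overline W$ respectively. There is a sequence $S=S_0,\dots,S_r=S'$ of minimizers of points of $[w,w']$ such that each step $v=\chi_{S_l}-\chi_{S_{l-1}}$ is a direction with $v\cdot(w'-w)\le0$. If $w,w'\in W$ and both have unique minimizers, the inequalities can be taken strict.
\end{lemma}

\begin{proof}
We start with the last case. Translate the segment by a small generic vector. Its endpoints keep their minimizers, and it meets the distinct hyperplanes $(\chi_A-\chi_B)^\perp$ transversally and one at a time. At a crossing, the optimal face has dimension at most one. Hence each change of minimizer is along a direction $v$, and $v\cdot(w'-w)<0$. Only finitely many sequences can arise, so one of them occurs for translations tending to zero. Its terms are minimizers of points of $[w,w']$ by compactness.

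In general, apply this case to $w+\gamma q_S$ and $w'+\gamma q_{S'}$, and retain a sequence that occurs for arbitrarily small $\gamma>0$.
\end{proof}

We use the Gelfand--Serganova characterization \cite[Chapters 3 and 4]{BGW}: a family is a delta-matroid if and only if the endpoints of every edge of its convex hull differ in at most two coordinates.

\begin{lemma}\label{lem:delta}
\begin{enumerate}
\item A family is a delta-matroid if and only if each of its directions has at most two nonzero entries. In the positive regime, this holds if and only if it is the set of bases of a matroid.
\item The reduction of $\cS$ is a delta-matroid if and only if every direction of $\cS$ meets at most two blocks. In that case $\cS$ satisfies Assumption \ref{ass:short}.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} In the signed regime this is the characterization just quoted. In the positive regime, a direction with at most two nonzero entries is orthogonal to a positive vector, so it has the form $e_i-e_j$. If all directions are of this form, all strategies have the same size by Lemma~\ref{lem:walk}. Adding a constant to all costs then leaves minimizers unchanged, so every edge gives a direction. Thus $\cS$ is a delta-matroid with sets of equal size, that is, the set of bases of a matroid. Conversely, the bases of a matroid form a delta-matroid, and directions always come from edges.

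\emph{Part 2.} For a block $b$, let $s^b$ equal $1$ on the resources used together with its representative, $-1$ on the rest of the block, and $0$ elsewhere. Every difference of two strategies is a combination of the $s^b$ with coefficients $0,\pm1$. This gives the last assertion.

Up to a constant, the $w$-cost of a strategy equals the cost of its trace in $\cS'$ under $(s^b\cdot w)_b$. In the signed regime this vector is arbitrary, and we are done. In the positive regime it ranges over all vectors that are positive on the plain blocks. Such a vector has the same minimizers in $\cS'$ as in the reduction, which proves the ``only if'' part.

For the converse, let $F,F'$ be the only minimizers of some real vector $\omega$ in the reduction. Let $Z$ be the set of plain blocks with $\omega_b\le0$. If one of $F,F'$ misses some $b\in Z$, adding $b$ to it must give the other, and $|F\triangle F'|=1$. Otherwise both contain $Z$. Let $\omega^+$ be $\omega$ with its entries in $Z$ replaced by zero. It is the image of a vector of $\overline W$. A set $S\in\cS'$ minimizes $\omega^+$ exactly when $S\cup Z\in\{F,F'\}$, and both values occur. By Lemma~\ref{lem:walk} with $w=w'$, some direction joins minimizers of the two kinds. Hence $|F\triangle F'|\le2$.
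\end{proof}

\subsection{Uniqueness under short directions}\label{sec:unique}

Assumption~\ref{ass:short} is in force in this subsection and the next. We change signs so that each $s^b$ has an entry $+1$, and we write $\tau(T)=(s^b\cdot T)_{b\le n}$.

\begin{lemma}[Maximum principle]\label{lem:max}
Let Assumptions \ref{ass:mono} and \ref{ass:tie} hold, let $T,T'\in\overline W$, and put $d=\tau(T')-\tau(T)$. If $d=0$, then $\alpha(T)=\alpha(T')$. If $d_b=\norm d$, then $s^b\cdot H(T')\le s^b\cdot H(T)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk}, for almost every $x$ the vector $\alpha(T')(x)-\alpha(T)(x)$ is a sum of vectors $v\in\cV$ with $v\cdot(T'-T)<0$. There are none if $d=0$. If $d_b=\norm d$, none of them contains $s^b$ with coefficient $+1$, since $d_b\ge0$ and $d_b\pm d_{b'}\ge0$. Hence $s^b_i\,(\alpha_i(T')-\alpha_i(T))\le0$ almost everywhere, for each $i$. Monotonicity gives $s_i^b\,(H_i(T')-H_i(T))\le0$, and we sum over $i$.
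\end{proof}

\begin{proposition}\label{prop:unique}
Under Assumptions \ref{ass:mono}--\ref{ass:short}, there is exactly one equilibrium. Under Assumption \ref{ass:short}, all equilibria of a game with player-specific costs have the same loads.
\end{proposition}

\begin{proof}
If $T_k\to T$, then $\alpha(T_k)\to\alpha(T)$ almost everywhere by Assumption~\ref{ass:tie}. So $H$ is continuous. It takes values in the box $\prod_i[h_i(0),h_i(1)]$, and Brouwer's theorem gives a fixed point. Let $T,T'$ be two fixed points. Exchanging them if necessary, we have $d_b=\norm d$ for some $b$. Lemma~\ref{lem:max} gives $d_b\le0$. Thus $d=0$ and $\alpha(T)=\alpha(T')$.

Now let $f,f'$ be the loads of two equilibria with player-specific costs. Write $f'-f=\sum_b\Delta_bs^b$. Let $\delta(x)$ be the corresponding change in the cost vector of player $x$. By strict monotonicity, $s^b\cdot\delta(x)$ has the sign of $\Delta_b$. Apply Lemma~\ref{lem:walk} to the strategies used by $x$ in the two equilibria. Each step $v=\sum_b\nu_bs^b$ satisfies $\sum_b\nu_b\,s^b\cdot\delta(x)\le0$. This sum has at most two nonzero terms, so a positive term is accompanied by a negative one. Therefore $\sum_b\nu_b\sgn\Delta_b\le0$. Summing over the steps, averaging over the strategies used and integrating over $x$, we get $\sum_b|\Delta_b|\le0$.
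\end{proof}

\subsection{Computation of the equilibrium}\label{sec:compute}

We need the following result of \cite{OpenAI}, in the form given in \cite[Lemma 4]{LXF}; see also \cite[Theorem 4.1]{Fearnley}.

\begin{theorem}\label{thm:contraction}
Let $g:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm, and let an oracle evaluate $g$ at dyadic points to any requested precision. A point $y$ with $\norm{g(y)-y}\le2^{-q}$ can be found in time polynomial in $n$ and $q$, requesting only polynomially many bits from the oracle.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
\emph{Step 1. A contraction.} Existence and uniqueness were shown in Proposition~\ref{prop:unique}. Put $T^*=h(a^*)$. The set $\Theta=\tau(\overline W)$ is a product of copies of $\R$ and $[0,\infty)$. The map $\tau$ has a $1$-Lipschitz right inverse $\iota:\Theta\to\overline W$, defined as follows. Place $y_b$ on a fixed resource where $s^b=1$, except that in the positive regime a negative $y_b$ is represented by $|y_b|$ on a fixed resource where $s^b=-1$.

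Set $\Phi=\tau\circ H\circ\iota$, which is Lipschitz with constant $L'=NL$, and
\[
G(y)=\frac{L'y+\Phi(y)}{L'+1}.
\]
Take $y,y'\in\Theta$, and let $d=y'-y$ and $r=\norm d$. For any $b$, the point $y''=y'+(r-d_b)e_b$ lies in $\Theta$, and Lemma~\ref{lem:max} gives $\Phi_b(y'')\le\Phi_b(y)$. Hence $\Phi_b(y')-\Phi_b(y)\le L'(r-d_b)$, so
\[
G_b(y')-G_b(y)\le\frac{L'}{L'+1}\,r.
\]
By symmetry, $G$ is a contraction with factor $L'/(L'+1)$. By Lemma~\ref{lem:max}, its fixed point is $y^*=\tau(T^*)$, and $T^*=H(\iota y^*)$.

Precomposed with the coordinatewise projection onto $\Theta$, the map $G$ sends $[-NR,NR]^n$ into itself. After rescaling, Theorem~\ref{thm:contraction} applies. A point with residual $\gamma$ lies within $(L'+1)\gamma$ of $y^*$, and so does its projection $y$ onto $\Theta$. Then $H(\iota y)$ lies within $L(L'+1)\gamma$ of $T^*$. This proves part 1.

\emph{Step 2. Removing ties.} Consider a finite linear game. Choose $\beta\in\mathbb Z^I$ with $\norm\beta\le N$ and $s^b\cdot\beta=b$ for all $b$. Then $1\le|v\cdot\beta|\le2N$ for $v\in\cV$. For a small $\gamma>0$, spread each type $x$ uniformly over $t\in[0,1]$, with costs $c(x)+t\gamma\beta\in W$.

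The hyperplanes $v^\perp$, $v\in\cV$, cut $W$ into open convex cells. In each cell the minimizer is unique, because an optimal edge would give a direction orthogonal to the cost vector. It is therefore constant on the cell. The segment $t\mapsto c(x)+t\gamma\beta+T$ meets each hyperplane at most once, at a parameter that is $(N/\gamma)$-Lipschitz in $T$. So the spread game satisfies Assumption~\ref{ass:tie}. Its map $H$ can be evaluated exactly with $O(N^2)$ minimizations per type, and $\log R$ and $\log L$ are polynomial in the input size and $\log(1/\gamma)$. Part 1 thus provides $\widehat T\in\overline W$ with $\norm{H(\widehat T)-\widehat T}\le\gamma$, in time polynomial in these two quantities.

\emph{Step 3. Exact recovery.} For each type $x$, list the cells met by its segment at $\widehat T$, together with their minimizers $S_{x,j}$. Consider the following linear system in the unknowns $T$ and $\pi$:
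\begin{itemize}
\item each $(\pi_{x,j})_j$ is a probability vector;
\item $T=h(a)$, where $a(x)=\sum_j\pi_{x,j}\chi_{S_{x,j}}$;
\item $v\cdot(c(x)+T)\ge0$ whenever $v\in\cV$ is positive on a cell listed for $x$.
\end{itemize}
Any solution is an equilibrium, since $c(x)+T$ lies in the closure of every cell listed for $x$. Taking $T=\widehat T$, and for $\pi$ the lengths of the subintervals, violates no constraint by more than $2N\gamma$.

The encoding length of the system has a polynomial bound that is independent of $\gamma$. The least possible maximum violation is the value of a linear program, so it is either zero or at least $2^{-P}$, for a fixed polynomial $P$ in the input size. If $2N\gamma<2^{-P}$, the system is therefore feasible, and linear programming solves it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:logit}]
As in \cite{DPS}, regard the shocks as part of the characteristics of a player. This gives a game in the signed regime that satisfies Assumptions \ref{ass:mono}--\ref{ass:short}. After averaging over the shocks, the probability $p_i$ of choosing $i$ is proportional to $e^{-(c_i(x)+T_i)/\sigma}$. Its gradient in $T$ has $\ell^1$ norm $2p_i(1-p_i)/\sigma\le1/(2\sigma)$. Hence Theorem~\ref{thm:algo} applies with $L=\lceil L_0/\sigma\rceil$.
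\end{proof}

\subsection{An obstruction to uniqueness}\label{sec:obstruction}

\begin{definition}[Obstruction]
An obstruction consists of distinct resources $i,j,k_1,\dots,k_r$, with $r\ge1$, and directions $p,q,z^1,\dots,z^r$, whose entries on these resources satisfy the following conditions.
\begin{enumerate}
\item $p_i=q_i\ne0$, $p_j=q_j\ne0$ and $p_{k_1}\ne0$. The other entries of $p$ and $q$ at the $k_l$ are zero.
\item For $l<r$, the direction $z^l$ is nonzero exactly at $k_l$ and $k_{l+1}$.
\item The direction $z^r$ is nonzero at $k_r$ and zero at the other $k_l$, and $p_iz^r_i\ne p_jz^r_j$.
\end{enumerate}
Entries on other resources are unrestricted. The directions may come from different families.
\end{definition}

\begin{lemma}\label{lem:obstruction}
Given an obstruction, there is a two-class linear game with the corresponding families that satisfies Assumption \ref{ass:tie} and has two distinct equilibria. There is also a game with player-specific costs that has two distinct equilibrium load vectors.
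\end{lemma}

\begin{proof}
\emph{Step 1. A self-sustaining change of costs.} Change signs so that $z^l_{k_l}=1$. Define $\delta\in\R^I$, supported on the resources of the obstruction, by
\[
\delta_{k_1}=1,\qquad \delta_{k_{l+1}}=-2z^l_{k_{l+1}}\delta_{k_l},\qquad
p_i\delta_i+p_j\delta_j=-\tfrac12p_{k_1},\qquad z_i^r\delta_i+z_j^r\delta_j=-2\delta_{k_r}.
\]
The last two equations are independent by condition 3. We obtain
\[
p\cdot\delta=\tfrac12p_{k_1},\qquad q\cdot\delta=-\tfrac12p_{k_1},\qquad z^l\cdot\delta=-\delta_{k_l}.
\]
For each of these directions $v$, let $\hat v=\pm v$ be oriented so that $\hat v\cdot\delta<0$. Put
\[
\Delta^1=2\hat p+\sum_{l\text{ even}}\hat z^l,\qquad
\Delta^2=2\hat q+\sum_{l\text{ odd}}\hat z^l.
\]
At $k_l$, the sum containing $\hat z^l$ has no other nonzero term, so it equals $\sgn\delta_{k_l}$. At $i$ and at $j$, the vectors $\hat p$ and $\hat q$ are opposite, and only $\hat z^r$ can also contribute. There $\Delta^1$ and $\Delta^2$ are nonzero and have opposite signs. Consequently,
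\begin{equation}\label{eq:sign}
\delta_k\ne0\quad\Longrightarrow\quad\delta_k\Delta^\ell_k>0\ \text{ for some }\ell=\ell(k)\in\{1,2\}.
\end{equation}

\emph{Step 2. Heterogeneous impacts.} Create one type for each term of $\Delta^1$ and of $\Delta^2$, in class 1 and class 2 respectively, with its coefficient as mass. In \eqref{eq:twoclass}, set $\lambda_k^{\ell(k)}=\delta_k/\Delta_k^{\ell(k)}$ when $\delta_k\ne0$, and set all other coefficients to zero.

For each type write $\hat v=\chi_B-\chi_A$, where $A,B$ are the only minimizers of some $w\in W$. Let $T$ be the vector of interaction costs when every type plays its set $A$. When every type plays its set $B$, this vector becomes $T+\delta$. Give the type the idiosyncratic costs $\Lambda w-T-\delta/2$. For large $\Lambda$ they lie in $W$, and only $A$ and $B$ can be optimal at $T$ or at $T+\delta$. The cost of $B$ minus that of $A$ is $-\hat v\cdot\delta/2>0$ at $T$, and $\hat v\cdot\delta/2<0$ at $T+\delta$. Both profiles are thus equilibria with strict preferences.

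They remain equilibria if the costs of each type are spread uniformly over a short segment parallel to $(2^k)_{k\in I}$. Distinct sets have distinct costs under this vector, so Assumption~\ref{ass:tie} then holds.

\emph{Step 3. Player-specific costs.} Let $J=\supp\delta$. By \eqref{eq:sign}, for each $k\in J$ there is a direction $v^k$ with $v^k_k=1$ and $v^k\cdot\delta=-\nu_k\delta_k$ for some $\nu_k>0$. The matrix $(v^k_l)_{k,l\in J}+\operatorname{diag}(\nu)$ is therefore singular. Take a left null vector $m\ne0$. Then $\Delta=\sum_km_kv^k$ satisfies $\Delta_k=-\nu_km_k$ on $J$, and in particular $\Delta\ne0$.

For each $k$ with $m_k\ne0$, create a type of mass $|m_k|$. Write $\sgn(m_k)v^k=\chi_B-\chi_A$, with $w$ as above. Switching all types from $A$ to $B$ changes the loads by $\Delta$. Let $\bar f$ be the midpoint of the two load vectors. Give type $k$ the cost $\Lambda w_l+\kappa_l(f_l-\bar f_l)$ on resource $l$, where $\kappa_k=1$ and the other $\kappa_l$ are small and positive. Its cost of $B$ minus that of $A$ is close to $\nu_k|m_k|/2$ in the first profile, and close to $-\nu_k|m_k|/2$ in the second. For large $\Lambda$ the costs are admissible and both profiles are equilibria.
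\end{proof}

\subsection{The structure of families without obstruction}\label{sec:structure}

We now fix a single family $\cS$. Directions carry only local information about $\cS$, whereas being twins is a property of all strategies. The next lemma passes from the one to the other.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $u$ be a direction, let $\emptyset\ne Y\subseteq\supp u$, and let $u^0$ be the restriction of $u$ to $Y$, extended by zero. Let $K\subseteq I\setminus Y$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $K=\emptyset$, $Y=\supp u$, and $u$ is not the difference of two members of a triangle.
\item[(b)] $u$ meets $K$, and every direction that meets $K$ is supported in $Y\cup K$ and restricts to $0$ or $\pm u^0$ on $Y$.
\end{enumerate}
Then $Y$ is contained in one block.
\end{lemma}

\begin{proof}
Put $Y^\pm=\{i\in Y:u_i=\pm1\}$ and $t(w)=u^0\cdot w$. Choose $w^0\in W$ whose only minimizers are $A$ and $B$, with $u=\chi_A-\chi_B$. Since $u^0\ne0$, we can perturb $w^0$ inside $u^\perp$ so that distinct subsets of $K$ have distinct costs. Define
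\[
W_0=\{w\in W:w=w^0\text{ on }K\},\qquad t^*=t(w^0),\qquad Z=\{w\in W_0:t(w)=t^*\}.
\]
A generic point of $W_0$ has a unique minimizer. We first establish two properties.
\begin{enumerate}
\item[(R1)] Let $S$ be the unique minimizer of a point of $W_0$ with $t<t^*$. Then $S\cap K=A\cap K$, and $S$ is not the unique minimizer of any point of $W_0$ with $t>t^*$. The symmetric statement holds with $B$ in place of $A$.
\item[(R2)] On a dense subset of $Z$ there are exactly two minimizers, and their traces on $Y\cup K$ are those of $A$ and $B$.
\end{enumerate}

\emph{Step 1. Case (a).} Here $Z=W\cap u^\perp$. Move along a generic segment in $Z$ that starts near $w^0$. It crosses the distinct proper intersections of $u^\perp$ with the hyperplanes $(\chi_S-\chi_{S'})^\perp$ one at a time, and the optimal face can change only there. At a crossing, that face has dimension at most two and contains the edge parallel to $u$ that was optimal just before.

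A polygon with $0/1$ vertices projects injectively onto two coordinates, so it is a triangle or a parallelogram. Triangles are excluded by hypothesis. After the crossing, the optimal face is therefore again an edge parallel to $u$. This proves (R2). A strategy that is uniquely optimal on both sides of $Z$ would, by convexity, be uniquely optimal on an open subset of $Z$. So (R1) follows.

\emph{Step 2. Case (b).} Let $w,w'\in W_0$ have unique minimizers and satisfy $t(w)=t(w')$. Every direction that meets $K$ is orthogonal to $w'-w$. By the strict form of Lemma~\ref{lem:walk}, the two minimizers have the same trace on $K$. Call this trace $\varphi(t)$. Looking near $w^0$, we see that $\varphi$ equals $A\cap K$ just below $t^*$ and $B\cap K$ just above. These two sets differ.

Fix $k\in Y$. On a generic line in $W_0$ parallel to $e_k$, the minimizer changes at most once, from the best strategy containing $k$ to the best one avoiding it. If the line crosses $Z$, this change must occur on $Z$, because $\varphi$ jumps at $t^*$. The two minimizers there differ by a direction that meets $K$ and is nonzero at $k$. By (b), their traces on $Y$ are $Y^+$ on the side $t<t^*$, and $Y^-$ on the other side. This proves (R2). It also shows that $\varphi$ is constant on each side of $t^*$ along the line.

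Let $w\in W_0$. Raising the $k$-th cost drives $t$ to the same infinite limit from $w$ and from $w^0$. So one of the two lines through these points attains both values $t(w)$ and $t^*$ inside $W_0$, and so does a nearby generic line. Hence $\varphi=A\cap K$ everywhere below $t^*$, and $\varphi=B\cap K$ everywhere above. This gives (R1).

\emph{Step 3. Conclusion.} Suppose that some strategy $C$ has $C\cap Y\notin\{Y^+,Y^-\}$. Take a generic vector of $W$ with unique minimizer $C$, and replace its entries on $K$ by those of $w^0$. The resulting $w\in W_0$ has a unique minimizer $C'$, and $t(w)\ne t^*$. By Lemma~\ref{lem:walk}, $C'$ is reached from $C$ along directions that meet $K$. Neither of $\chi_{C\cap Y}\pm u^0$ is a $0/1$ vector, so all these directions vanish on $Y$. Thus $C'\cap Y=C\cap Y$.

By symmetry we may assume $t(w)<t^*$. The strategy $C'$ remains the unique minimizer when a cost outside $C'$ is raised. In the signed regime, it also does so when a cost inside $C'$ is lowered. By (R1), such moves cannot take $t$ above $t^*$. Hence $Y^+\subseteq C'$. In the signed regime we also get $Y^-\cap C'=\emptyset$, which is a contradiction.

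In the positive regime, let $Q=I\setminus(Y\cup K\cup C')$. Choose a point as in (R2) at which each resource of $Q$ costs more than the whole of $C'$. Its minimizers avoid $Q$. One of them has trace $Y^+\cup(A\cap K)$ on $Y\cup K$, and this set lies in $C'$ by (R1) and the previous paragraph. That minimizer is therefore contained in $C'$, and it differs from $C'$ on $Y$. This contradicts the clutter property.

So every strategy has trace $Y^+$ or $Y^-$ on $Y$, and the elements of $Y$ are twins.
\end{proof}

\begin{proposition}\label{prop:structure}
If the directions of $\cS$ contain no obstruction, then each of them meets at most two blocks.
\end{proposition}

\begin{proof}
Let $u$ be a direction. By Lemma~\ref{lem:rigid}(a), we may assume that $u=\chi_A-\chi_B$ for a triangle $A,B,C$. Each resource in $\supp u$ either distinguishes $A$ from both $B$ and $C$, or distinguishes $B$ from both $A$ and $C$. By symmetry, it suffices to show that the set $Y$ of resources of the first kind, if nonempty, lies in one block.

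The directions $u$ and $u'=\chi_A-\chi_C$ have the same restriction $u^0$ to $Y$, and they have disjoint supports outside $Y$. Let $P$ be the set of all directions that restrict to $u^0$. Let $K_1$ be the set of resources outside $Y$ at which some member of $P$ is nonzero. Let $K$ be the set of resources that can be reached from $K_1$ by a sequence in $I\setminus Y$ whose consecutive terms lie in the support of a common direction. Every direction that meets $K$ is supported in $Y\cup K$. Since $u\ne u'$, one of these two directions meets $K$.

Call a direction \emph{regular} if it restricts to $0$ or $\pm u^0$ on $Y$. If all directions that meet $K$ are regular, Lemma~\ref{lem:rigid}(b) finishes the proof.

Otherwise there are resources $k_1\in K_1$ and $k_2,\dots,k_r\notin Y$, and directions $z^1,\dots,z^r$, with the following properties. For $l<r$, the direction $z^l$ is nonzero at $k_l$ and $k_{l+1}$. The direction $z^r$ is nonzero at $k_r$ and is not regular. Take $r$ minimal. Then the $k_l$ are distinct, only $k_1$ belongs to $K_1$, each $z^l$ vanishes at the other terms of the sequence, and $z^l$ is regular for $l<r$.

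For $l<r$, the direction $z^l$ is nonzero at $k_{l+1}\notin K_1$, so $\pm z^l\notin P$. Being regular, it vanishes on $Y$. Choose $p\in P$ nonzero at $k_1$, and $q\in\{u,u'\}$ zero at $k_1$. Both vanish at $k_2,\dots,k_r$. Finally, since $z^r$ is not regular, there are $i,j\in Y$ with $u^0_iz^r_i\ne u^0_jz^r_j$. These data form an obstruction, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Statement 4 implies statements 1 and 3, by Lemma~\ref{lem:delta} and Proposition~\ref{prop:unique}. Statement 1 contains statement 2. If statement 4 fails, Lemma~\ref{lem:delta} and Proposition~\ref{prop:structure} yield an obstruction among the directions of $\cS$. By Lemma~\ref{lem:obstruction}, statements 2 and 3 then fail.
\end{proof}

\subsection{Hardness for all other families}\label{sec:hard}

We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite{DFHM}. An instance is a set of nodes, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.
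\begin{itemize}
\item A \textsc{Nor} gate has two inputs. Its output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A \textsc{Purify} gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
By inserting trees of \textsc{Purify} gates, we may assume that each node feeds at most one gate.

The difficulty is that a player who reacts to a resource also congests it. We make this feedback negligible by letting the masses decrease along a computation. Heterogeneity is used only to restore the masses, so that cycles can be closed.

Suppose that $\cS$ is not a delta-matroid. By Lemma~\ref{lem:delta}, it has a direction $v=\chi_B-\chi_A$ with at least three nonzero entries. After relabeling and a change of sign, $v_1=v_2=1$ and $v_3=s\in\{\pm1\}$. Let $w\in W$ be a rational vector whose only minimizers are $A$ and $B$.

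A \emph{switch} is a type whose copy of $\cS$ sends the elements $1,2,3$ to distinct resources $j,i,k$, and all other elements to private resources with zero interaction cost. The resource $k$ may also be private, in which case $T_k=0$. The idiosyncratic costs on the copy are $\Lambda w-\kappa e_1$, where $\kappa$ is a constant of our choice. In the construction, $\kappa$ and all interaction costs are bounded independently of the instance. A large constant $\Lambda$ therefore keeps the costs in $W$ and rules out all strategies other than $A$ and $B$. Let $\pi$ be the fraction of the type that plays $B$. In an $\varepsilon$-equilibrium with $\varepsilon\le1$ and interaction costs $T$, the quantity $g=T_j+T_i+sT_k-\kappa$ satisfies
\begin{equation}\label{eq:switch}
g>\varepsilon\ \Longrightarrow\ \pi=0,\qquad\qquad g<-\varepsilon\ \Longrightarrow\ \pi=1.
\end{equation}
We write $[y]_0^M$ for the projection of $y$ onto $[0,M]$.

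\begin{lemma}[Arithmetic]\label{lem:gate}
Consider a switch of mass $m$, and let $\lambda^1_j=\lambda^2_j=M/m$. If the other types that can use $j$ have total mass at most $\theta m$, then every $\varepsilon$-equilibrium satisfies
\[
\bigl|T_j-[\kappa-T_i-sT_k]_0^M\bigr|\le\varepsilon+M\theta.
\]
\end{lemma}

\begin{proof}
We have $T_j=M\pi+e$ with $0\le e\le M\theta$. Put $y=\kappa-T_i-sT_k$. If $T_j>y+\varepsilon$, then $T_j=e$ and $y<e$. If $T_j<y-\varepsilon$, then $T_j=M+e$ and $y>M$. Otherwise $|T_j-y|\le\varepsilon$, and $T_j$ is within $e$ of $[0,M]$. The bound holds in each case.
\end{proof}

An \emph{amplifier} of even length $n$ consists of switches numbered $0,\dots,n-1$ and of resources $j_0,\dots,j_n$. Switch $l$ sends the elements $1,2$ to $j_l,j_{l+1}$, and sends $3$ to a private resource. The classes of the switches alternate, and their masses are $m_l=m_0(1+\eta)^l$. Let $M=64n$.

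For $0<l<n$, only switches $l-1$ and $l$ can use $j_l$. Their classes receive the coefficients $M/m_{l-1}$ and $M/m_l$ on this resource, so the heterogeneity is $\eta$. On $j_n$ both coefficients equal $M/m_{n-1}$. Put
\[
y_0=T_{j_0},\qquad y_l=T_{j_l}-M\quad(0<l<n),\qquad y_n=T_{j_n}-M/2.
\]
We choose the constants $\kappa$ so that switch $l$ has $g=y_l+y_{l+1}$.

\begin{lemma}[Restoring mass]\label{lem:amp}
Suppose that $n\varepsilon\le1$, and that the types outside the amplifier that can use $j_n$ have total mass at most $m_{n-1}/4$. In every $\varepsilon$-equilibrium with $|y_0|\le2$, we have $|y_n-y_0|\le n\varepsilon$.
\end{lemma}

\begin{proof}
We have $T_{j_l}=M(\pi_{l-1}+\pi_l)$ for $0<l<n$, and $T_{j_n}=M(\pi_{n-1}+e)$ with $0\le e\le1/4$. Set $\bar\pi_l=\frac12+(-1)^{n-l}e\in[\frac14,\frac34]$ and $\xi_l=\pi_l-\bar\pi_l$. Then
\[
y_l=M(\xi_{l-1}+\xi_l)\quad(0<l<n),\qquad y_n=M\xi_{n-1}.
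\]
By \eqref{eq:switch}, $\xi_l(y_l+y_{l+1})\le\varepsilon$ for every $l$. Summing gives
\[
\frac1M\sum_{l=1}^ny_l^2\le n\varepsilon-\xi_0y_0\le3.
\]
Each $M\xi_l$ is an alternating sum of $y_{l+1},\dots,y_n$. By the Cauchy--Schwarz inequality, $\xi_l^2\le3n/M<1/16$. Hence $0<\pi_l<1$, and \eqref{eq:switch} yields $|y_l+y_{l+1}|\le\varepsilon$ for all $l$. Since $n$ is even, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Part 1 and the final assertion follow from Lemma~\ref{lem:delta} and Theorem~\ref{thm:algo}. We prove part 2.

\emph{Step 1. Multiplicity and membership.} Three copies of $\cS$ provide the directions $p=(1,1,s)$, $q=(1,1,0)$ and $z^1=(1,0,1)$ on three resources $(i,j,k_1)$. They form an obstruction, so Lemma~\ref{lem:obstruction} gives multiplicity.

For membership in PPAD, subtract from the distribution of each type the vector of its strategy costs, and project back onto the simplex. This map is Lipschitz and computable in polynomial time. The image of a sufficiently accurate fixed point is an $\varepsilon$-equilibrium, and finding such a point is in PPAD \cite{Papadimitriou}.

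\emph{Step 2. Real equations for the circuit.} To each node $o$ we attach a function $F_o$ of real variables indexed by the nodes. For the output of a \textsc{Nor} gate with input variables $\zeta,\zeta'$, it is $[2-4\zeta-4\zeta']_0^1$. For the two outputs of a \textsc{Purify} gate with input variable $\zeta$, the functions are $[4\zeta-1]_0^1$ and $[4\zeta-2]_0^1$. Suppose that
\begin{equation}\label{eq:circuit}
|\zeta_o-F_o(\zeta)|\le\tfrac18\qquad\text{for all nodes }o.
\end{equation}
Read $\zeta_o\le1/8$ as $0$, read $\zeta_o\ge7/8$ as $1$, and read other values as $\bot$. The \textsc{Nor} rule holds because all variables are at least $-1/8$. For \textsc{Purify}, an input read as $0$ or $1$ makes both functions equal to that value. Moreover, the first function equals $1$ when $\zeta\ge1/2$, and the second equals $0$ when $\zeta\le1/2$. So \eqref{eq:circuit} solves the instance.

\emph{Step 3. The game.} Each node $o$ receives an amplifier, whose output $y_n$ is the variable $\zeta_o$. It also receives an acyclic sequence of switches that computes $F_o$, as follows.

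By Lemma~\ref{lem:gate} with $M=40$, and with a suitable $\kappa$, a switch maps values $y,y'$ to $-y$ or to $-y-sy'$. The result is represented by $T_j-20$ on a new resource $j$, and is clipped to $[-20,20]$. Negations supply both signs, as well as copies of a value on distinct resources. Hence sums and differences can be formed. The argument of $F_o$ is a constant plus at most eight signed variables. If the variables lie in $[-1,2]$, its partial sums lie in $[-16,16]$ and are not clipped. A last switch with $M=1$ adds the constant and clips to $[0,1]$. Its resource is the resource $j_0$ of the amplifier of $o$.

The sequence has at most $C$ switches, for an absolute constant $C$. We put them in class 1 and give the $d$-th one the mass $\rho^d$. Here $\rho$ is a fixed rational number with $0<2^C\cdot40(C+1)\rho\le1/16$. The amplifier has $m_0=\rho^{C+1}$, and $n$ is the least even integer with $m_{n-1}\ge1$. Finally, let $\varepsilon=1/(16(2^C+n))$. The game has a number of types linear in the size of the instance, and it meets the restrictions in the statement.

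\emph{Step 4. Correctness.} Consider an $\varepsilon$-equilibrium. The new resource of an arithmetic switch is available to at most $C+1$ other types, each lighter by a factor of at least $1/\rho$. So Lemma~\ref{lem:gate} applies with $\theta=(C+1)\rho$. In particular, every amplifier has $0\le y_0\le1+\theta$.

The output of an amplifier is available to at most $2C$ arithmetic switches, whose total mass is at most $2C\rho\le1/4$. Lemma~\ref{lem:amp} therefore gives $|\zeta_o-y_0|\le n\varepsilon$, and hence $\zeta_o\in[-1,2]$, for every node. Each arithmetic switch at most doubles the accumulated error and adds $\varepsilon+40\theta$ to it. Thus
\[
|\zeta_o-F_o(\zeta)|\le2^C(\varepsilon+40\theta)+n\varepsilon\le\tfrac18,
\]
which is \eqref{eq:circuit}.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

In practice, the condition of Theorem~\ref{thm:unique} is most easily checked through Lemma~\ref{lem:delta}, by counting the blocks that a direction meets.

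\paragraph{Charging stations and time slots.}
Extend the charging model of \cite{DPS} by letting a driver choose any station together with any time slot, each with its own interaction cost, or else abstain. In the signed regime, this family is a delta-matroid. The equilibrium is therefore unique under Assumptions \ref{ass:mono} and \ref{ass:tie}, although stations and slots are complements.

\paragraph{Charging stations on shared feeders.}
Suppose instead that two congestible feeders supply two stations each, and that a driver pays for a station and for its feeder. The feeders form one block, and each station is a block of its own. Moving to a station on the other feeder is a direction that meets three blocks. So uniqueness can fail, already with linear costs and two classes of drivers.

\paragraph{A two-way bridge.}
In the Wheatstone network with positive costs, let the middle edge be a single resource shared by both directions of travel. There are three blocks: the two first edges, the two last edges, and the bridge. Any two routes differ in exactly two blocks, so uniqueness holds. If one direction of the bridge has an additional congestible ramp, some direction meets three blocks, and uniqueness can fail.

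\paragraph{An explicit pair of equilibria.}
Lemma~\ref{lem:obstruction} gives the following game on three resources. Each of three types either abstains or takes one set, from which it derives a benefit.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Set & Class & Mass & Benefit\\ \hline
$\{1,2,3\}$ & 1 & 2 & $9/4$\\
$\{1,2\}$ & 2 & 2 & $7/4$\\
$\{1,3\}$ & 2 & 1 & $3/2$\\ \hline
\end{tabular}
\end{center}
The nonzero coefficients are $\lambda^1_1=1$, $\lambda^2_2=3/4$ and $\lambda^2_3=1$. If only the first type participates, the interaction costs are $(2,0,0)$. If only the other two participate, they are $(0,3/2,1)$. Both profiles are equilibria with strict preferences.

\section{Conclusion}

When players have heterogeneous impacts, the symmetric exchange axiom recovers the two main consequences of a convex potential, namely uniqueness and polynomial-time computation. For a common family of strategies, the axiom, applied to the reduction, is also necessary for uniqueness. For arbitrarily placed copies of a family, it is necessary for polynomial-time computation unless PPAD is tractable, and this holds at every fixed positive level of heterogeneity.

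Two limitations should be noted. For several different families in prescribed positions, Assumption~\ref{ass:short} is sufficient for uniqueness, but we do not claim that it is necessary. Also, the polynomial behind Theorem~\ref{thm:contraction} has a large degree, so our algorithms establish tractability rather than practical speed. Any faster method for maximum-norm contractions would apply directly to the map $G$ of Section~\ref{sec:compute}.

\end{document}
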